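# Nearly Optimal Policy Optimization via Optimism on Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization changes the policy gradually, so its value estimates need not be optimistic for the optimal value. This makes sharp regret bounds hard to prove. Wu et al. (2022) gave the bound $\tilde O(\sqrt{SAH^3K}+\sqrt{AH^4K})$ for their algorithm RPO-SAT, with $S$ states, $A$ actions, horizon $H$ and a sufficiently large number $K$ of episodes. Their proof is an induction over episodes that maintains optimism, a regret bound at every step, and the accuracy of a reference value function together. We prove the same theorem, for the same algorithm, without this induction. The value estimates turn out to be nearly optimistic when summed over any interval of episodes, whatever the reference function is, and this follows from one scalar recursion over the horizon. The proof gives an explicit polynomial threshold for $K$ and shows that the reference function can be deleted from the algorithm.

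## 1 Introduction

Many reinforcement learning (RL) methods alternate between evaluating a policy and improving it by a small step. Cai et al. (2020) and Shani et al. (2020) showed that such methods explore efficiently if the evaluation includes a bonus. For tabular problems with unknown transitions and stochastic costs, Shani et al. obtained regret $\tilde O(\sqrt{S^2AH^4K})$. The lower bound is $\Omega(\sqrt{SAH^3K})$ (Jin et al., 2018).

Value-based methods attain the lower bound by keeping the estimate $V^k$ below the optimal cost $V^*$ in every episode (Azar et al., 2017). A policy that is not greedy loses this property. Wu et al. (2022) addressed the problem with RPO-SAT, whose bonus uses a learned reference function $V^{\rm ref}$. In their analysis, optimism needs an accurate reference, an accurate reference needs small regret, and small regret needs optimism. The three statements are therefore proved together, one episode at a time.

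This paper removes the first of these dependencies, after which the argument runs in one direction.

### 1.1 Main Contributions

We give a short, self-contained proof of Theorem 3.1 of Wu et al. (2022). The algorithm and the constants in its bonus are unchanged.

**Analytical simplifications:**

- We replace optimism in each episode by *optimism on intervals*, and prove it without using any property of the reference function (Section 5.2).
- We need no induction over episodes, no regret bounds at intermediate times, and no Forward Induction over steps.
- We bound the estimation error by Cauchy–Schwarz (Section 5.1). This replaces the division of next states into frequent and rare ones, and the two lemmas that the original proof imports from Zhang et al. (2020). The only outside results we use are standard inequalities for i.i.d. samples and divergences.

**Algorithmic consequence:**

- The bound survives if the reference function is deleted and the step size is constant (Remark 5.5).

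### 1.2 Related Work

The closest work is Wu et al. (2022). Besides the algorithm, we keep their idea that a coarse regret bound forces $V^k$ to approach $V^*$ on average. We use it once, at time $K$, and only for a lower-order term.

The closest argument to Section 5.2 is that of Tiapkin et al. (2025), who compare the learner with the optimal policy inside the estimated model. Their algorithm freezes that model over epochs and restarts the policy in each epoch. It has regret $\tilde O(\sqrt{SAH^7K})$ for adversarial costs with full information. We freeze a model only in the analysis, and pay for its total variation instead of for restarts.

Later policy optimization methods for adversarial costs have leading terms $H^2\sqrt{SAK}$ with full information (Schlisselberg et al., 2026), and $H^3\sqrt{SAK}$ and $H^{9/4}\sqrt{SAK}$ with bandit feedback (Kulkarni et al., 2026; Levy et al., 2026), in our notation. Li and Tsuchiya (2026) reach the minimax rate by optimizing over occupancy measures. These results concern other algorithms and do not imply the theorem proved here.

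Several of our tools are known. The value-difference identity is used by Cai et al. (2020) and Shani et al. (2020). The total variance argument and recursions with factor $1+1/H$ follow Azar et al. (2017). Interval regret was studied by Hazan and Seshadhri (2009), and our bound on it is the calculation of Zinkevich (2003). Reading a variance bonus as a tilt of the distribution is the duality in Namkoong and Duchi (2017) and Neu and Pike-Burke (2020), and is related to the monotonicity argument of Zhang et al. (2021). To our knowledge, the new step is to combine a slowly varying tilted model with interval regret.

## 2 Preliminaries

We consider an episodic Markov decision process with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. Taking action $a$ in state $s$ at step $h$ produces a cost in $[0,1]$ with mean $c_h(s,a)$, and a next state with law $P_h(\cdot\mid s,a)$. The expected costs-to-go of a policy $\pi$ satisfy
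$$Q^\pi_h=c_h+P_hV^\pi_{h+1},\qquad V^\pi_h(s)=\langle Q^\pi_h(s,\cdot),\pi_h(\cdot\mid s)\rangle .$$
The optimal ones satisfy $Q_h^*=c_h+P_hV^*_{h+1}$ and $V_h^*(s)=\min_aQ_h^*(s,a)$. Every value function vanishes at step $H+1$. In episode $k$ the learner plays $\pi^k$ and visits $(s_h^k,a_h^k)_{h\le H}$. Its regret is
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^{\pi^k}(s_1)-V_1^*(s_1)\big).$$

**Notations and Definitions.** The visit counts $n_h^k(s)$ and $n_h^k(s,a)$, and the empirical estimates $\bar c^k_h$ and $\bar P_h^k$, use episodes $1,\dots,k$. For a distribution $p$ and a function $f$ on states, put
$$pf=\sum_yp(y)f(y),\qquad |f|_p=\sqrt{p(f^2)},\qquad \sigma_p(f)=\min_{x\in\mathbb R}|f-x|_p .$$
The standard deviation $\sigma_p$ is a seminorm, and $\sigma_p(f)\le H/2$ when $0\le f\le H$.

Fix $\delta\in(0,1)$, and let $\delta'=\delta/5$ and $L=\ln(2SAHK/\delta')\ge2+\ln K$. The symbol $\lesssim$ hides constants only, while $\tilde O$ also hides powers of $L$.

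## 3 The RPO-SAT Algorithm

We restate the algorithm of Wu et al. (2022).

> **Algorithm 1 (RPO-SAT).** Start with the uniform policy $\pi^1$ and $V^{\rm ref}=0$. For $k=1,\dots,K$:
>
> 1. Play $\pi^k$, then update the counts and empirical estimates.
> 2. For $h=H,\dots,1$, set $Q_h^k=\max\{\bar c_h^k+\bar P_h^kV_{h+1}^k-b_h^k,\,0\}$ and $V_h^k(s)=\langle Q_h^k(s,\cdot),\pi_h^k(\cdot\mid s)\rangle$.
> 3. Let $\pi_h^{k+1}(\cdot\mid s)$ minimize $\eta_k\langle Q_h^k(s,\cdot),x\rangle+\|x-\pi_h^k(\cdot\mid s)\|_2^2$ over action distributions $x$.
> 4. Whenever $n_h^k(s)\ge C_0\sqrt k$, set $V_h^{\rm ref}(s)$ to the mean of $V_h^i(s)$ over the episodes $i\le k$ with $s_h^i=s$.

Let $U^k$ be the value of $V^{\rm ref}$ at the start of episode $k$. For fixed $(k,h,s,a)$, abbreviate
$$n=n_h^k(s,a),\qquad p=\bar P_h^k(\cdot\mid s,a),\qquad V=V^k_{h+1},\qquad U=U^k_{h+1}.$$
With its terms collected, the bonus is
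$$b=\sqrt{2L_1/n}+\min\big\{u,\;2H\sqrt{SL_2/n}\big\},\tag{1}$$
where
$$\begin{aligned}
u={}&\sqrt{\frac{6L}{n}}\,\sigma_p(U)+\sum_y\left(\sqrt{\frac{2p(y)(1-p(y))L}{n-1}}+\frac{7L}{3n}\right)|V(y)-U(y)|\\
&+\sqrt{\frac{4HL}{Sn}}+\sqrt{\frac{4HL_2}{n}}+\frac{(8\sqrt S+7S)HL}{3n}+\frac Bn,\qquad B=2S^{3/2}A^{1/4}H^{7/4}K^{1/4}\sqrt L .
\end{aligned}$$
Here $L_1=\ln(2SAHT/\delta')$ and $L_2=\ln(3SAHT/\delta')$, where $T=KH$ is the number of steps. Both lie in $[L,2L]$. We set $Q_h^k(s,a)=0$ when $n=0$, and read $0/0$ as $0$ when $n=1$. Since $b\ge0$, the functions $Q_h^k,V_h^k,U_h^k$ take values in $[0,H-h+1]$.

**Theorem 3.1 (Regret bound).** *Run Algorithm 1 with $C_0=\sqrt{S^3AH^3}$ and $\eta_k=\kappa/\sqrt{AH^2k}$, for any constant $\kappa>0$. If $K\ge108^4S^2H^5L^2/A$, then with probability at least $1-\delta$,*
$$\operatorname{Regret}(K)\lesssim L\sqrt{SAH^3K}+\sqrt{AH^4K}+L^2S^{5/2}A^{5/4}H^{11/4}K^{1/4}.\tag{2}$$
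*If also $K\ge S^8A^3H^5$, then on the same event*
$$\operatorname{Regret}(K)\le\tilde O\big(\sqrt{SAH^3K}+\sqrt{AH^4K}\big).\tag{3}$$

Wu et al. state their theorem for sufficiently large $K$, as the bound (3) with the additional term $S^{5/2}A^{5/4}H^{3/2}K^{1/4}$. So (3) implies their statement. The exponent $11/4$ in (2) is the one in their lemma on the sum of bonuses.

## 4 Technique Overview

**Optimism on Intervals.** Let $D_h^k=V_h^k-V_h^*$. We do not control the sign of $D_h^k$. Instead we bound
$$M_h=\max_{s,\,I}\ \sum_{k\in I}D_h^k(s),$$
where $I$ ranges over the intervals of $\{1,\dots,K\}$, including the empty one. Gradient descent has regret $R\lesssim\sqrt{AH^2K}$ on every interval. If we had $Q_h^k-Q_h^*\le qD_{h+1}^k$ for one fixed transition law $q$, we would get $M_h\le R+M_{h+1}$.

**A Slowly Varying Optimistic Model.** By the triangle inequality, the two terms of $u$ that contain $U$ dominate the Bernstein bonus for $V$. That bonus pays for tilting the empirical law towards states where $V^*$ is small, which produces a suitable law $q^k$. This law changes with $k$, but the changes only multiply $M_{h+1}$ by one plus their total variation. Updating $q^k$ on a geometric grid of visit counts keeps the total variation below $1/H$.

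**Coarse Bound, Then Fine Bound.** A bound on $M_1$ gives a coarse regret bound at once. Hence $V^k$ is close to $V^*$ on average, and so is its running mean $U^k$. Up to lower-order terms, the estimation error is then governed by the variance of $V^*$.

## 5 Proof of Theorem 3.1

For each $(h,s,a)$, draw $K$ independent outcomes (cost and next state) in advance, and use the $i$-th on the $i$-th visit. When $(h,s,a)$ is fixed, write $c=c_h(s,a)$, $P=P_h(\cdot\mid s,a)$ and $v=V_{h+1}^*$. Let $\bar c_n$ and $p_n$ be the mean cost and the empirical next-state law of the first $n$ outcomes.

Let $\mathbb E_k$ denote expectation over a fresh trajectory $(s_h,a_h)_h$ of $\pi^k$, with everything computed by the algorithm held fixed. Call a function indexed by $k$ *predictable* if episodes $1,\dots,k-1$ determine it.

We work on the following event, which has probability at least $1-\delta$ by Lemma A.1. Its first three parts hold for all $(h,s,a)$ and all $1\le n,w\le K$.

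- **(E1)** $|\bar c_n-c|\le\sqrt{2L/n}$.
- **(E2)** $|(p_n-P)v|\le\sqrt{2L/n}\,\sigma_{p_n}(v)+3HL/n$.
- **(E3)** The empirical law $p'$ of any $w$ consecutive outcomes satisfies $\|\sqrt{p'}-\sqrt P\|_2\le\sqrt{2SL/w}$ and $\|p'-P\|_1\le2\sqrt{SL/w}$. In particular, $|(p'-P)f|\le H\sqrt{SL/w}$ whenever $0\le f\le H$.
- **(E4)** For each $h$, let $f^k$ be any of the three predictable functions $H\nu_h^k$, $W_h^k$ and $|U_h^k-V_h^*|$ used below, all valued in $[0,H]$. Then each of $\sum_kf^k(s_h^k,a_h^k)$ and $\sum_k\mathbb E_kf^k(s_h,a_h)$ is at most twice the other plus $2HL$.

The optimism condition we need is
$$M_1\lesssim\sqrt{AH^4K}+L\sqrt{HK}.\tag{4}$$
Section 5.1 derives the theorem from (4). Section 5.2 proves (4) without using Section 5.1.

### 5.1 The regret bound, assuming optimism on intervals

Define the gap, the Bellman error and the inverse count by
$$g_h=Q_h^*-V_h^*\ge0,\qquad e_h^k=c_h+P_hV_{h+1}^k-Q_h^k,\qquad \nu_h^k(s,a)=\frac1{\max\{1,n_h^{k-1}(s,a)\}} .$$
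Write $\Sigma[f]=\sum_{k,h}\mathbb E_kf_h^k(s_h,a_h)$.

We have $Q_h^k-V_h^*=g_h-e_h^k+P_hD_{h+1}^k$. Averaging over $\pi^k$ and unrolling gives
$$D_h^k(s)=\mathbb E_k\Big[\sum_{t\ge h}(g_t-e_t^k)(s_t,a_t)\Bigm|s_h=s\Big].\tag{5}$$
The same computation for $V^{\pi^k}$, whose Bellman error is zero, gives $\operatorname{Regret}(K)=\Sigma[g]$. Hence
$$\operatorname{Regret}(K)=\Sigma[g]\le M_1+\Sigma[e].\tag{6}$$
The visits to one triple $(h,s,a)$ contribute at most $2+\ln K\le L$ to $\sum_k\nu_h^k(s_h^k,a_h^k)$. By (E4),
$$\Sigma[\nu]\le4SAHL.\tag{7}$$
Finally, let $Z_h^k=|D_h^k|+|U_h^k-V_h^*|$, which is at most $2H$.

**Lemma 5.1 (Bellman error).** *At every $(k,h,s,a)$, with $Z=Z^k_{h+1}$,*
$$|e|\le\beta:=8H\sqrt{SL\nu}\qquad\text{and}\qquad|e|\lesssim\sqrt{L\nu\big(\sigma_P(v)^2+H+S|Z|_P^2\big)}+(B+SHL)\nu .$$

*Proof.* If $n=0$, then $\nu=1$ and $|e|\le H$, so both bounds hold. Otherwise $1/n\le\nu$. Truncation at zero moves the estimate closer to $c+PV\ge0$, so (E1) gives
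$$|e|\le b+\sqrt{2L/n}+|(p-P)V|.$$
The first bound follows from (E3) and the second entry of the minimum in (1).

For the second bound, use $\sigma_p(U)\le\sigma_p(v)+|Z|_p$, $|V-U|\le Z$ and $\sum_y\sqrt{p(y)}Z(y)\le\sqrt S|Z|_p$. They give
$$b\lesssim\sqrt{L/n}\,\big(\sigma_p(v)+\sqrt H+\sqrt S|Z|_p\big)+(B+SHL)/n.$$
Split $V=v+D^k_{h+1}$, and bound $|(p-P)v|$ by (E2). Put $\varepsilon=\sqrt{2SL/n}$. Factoring $p-P=(\sqrt p-\sqrt P)(\sqrt p+\sqrt P)$ and using (E3), we get
$$|(p-P)D_{h+1}^k|\le\varepsilon\big(|Z|_p+|Z|_P\big).$$
It remains to replace $p$ by $P$. By (E3) and the triangle inequality, $|f|_p\le|f|_P+\varepsilon\|f\|_\infty$ for every $f$. Applying this to $f=Z$ and $f=v-Pv$ adds $O(SHL/n)$ to the bound. ∎

**Lemma 5.2 (Average convergence).** *If (4) holds, then $\sum_k\mathbb E_kZ_h^k(s_h)\lesssim L^2SHC_0\sqrt K$ for every $h$.*

*Proof.* Let $G=LSH^2\sqrt{AK}$, and note that $G\le LSHC_0\sqrt K$. Cauchy–Schwarz and (7) give $\Sigma[\beta]\lesssim G$. Then (4) and (6) give $\Sigma[g]\lesssim G$. By (5), $|D_h^k|$ is at most the predictable function
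$$W_h^k(s)=\min\Big\{H,\ \mathbb E_k\Big[\sum_{t\ge h}(g_t+\beta_t^k)(s_t,a_t)\Bigm|s_h=s\Big]\Big\}.$$
All summands are nonnegative, so $\sum_k\mathbb E_kW_h^k(s_h)\le\Sigma[g+\beta]\lesssim G$. This bounds the contribution of $|D_h^k|$. By (E4), it also gives $\sum_k|D_h^k(s_h^k)|\lesssim G$.

Now fix $s$, and let $k_1<k_2<\cdots$ be the episodes with $s_h^k=s$. If $j\ge C_0\sqrt K$, Step 4 updates $s$ at the end of episode $k_{j+1}-1$, so
$$U_h^{k_{j+1}}(s)-V_h^*(s)=\frac1j\sum_{i\le j}D_h^{k_i}(s).$$
There are at most $C_0\sqrt K+1$ other visits to $s$. Summing over $j$ and $s$, and using $\sum_{j\le K}1/j\le L$, we obtain
$$\sum_k|U_h^k-V_h^*|(s_h^k)\le SH(C_0\sqrt K+1)+L\sum_k|D_h^k(s_h^k)|\lesssim L^2SHC_0\sqrt K .$$
By (E4), the same bound holds for $\sum_k\mathbb E_k|U_h^k-V_h^*|(s_h)$. ∎

*Proof of Theorem 3.1, given (4).* For every action, $V_h^*(s)\le1+(P_hV_{h+1}^*)(s,a)$. Shifting the index of the second moments therefore gives
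$$\Sigma[\sigma_P(v)^2]\le\sum_{k,h}\mathbb E_k\big[V_h^*(s_h)^2-(P_hV_{h+1}^*)(s_h,a_h)^2\big]\le2H^2K.$$
Since $Z\le2H$, Lemma 5.2 gives $\Sigma[S|Z|_P^2]\lesssim L^2S^2H^3C_0\sqrt K$. By Lemma 5.1, Cauchy–Schwarz and (7),
$$\begin{aligned}
\Sigma[e]&\lesssim\sqrt{SAHL^2\big(H^2K+L^2S^2H^3C_0\sqrt K\big)}+(B+SHL)SAHL\\
&\lesssim L\sqrt{SAH^3K}+L^2S^{5/2}A^{5/4}H^{11/4}K^{1/4}.
\end{aligned}$$
Together with (4) and (6), this proves (2). When $K\ge S^8A^3H^5$, the last term is at most $L^2\sqrt{SAH^3K}$, which proves (3). ∎

### 5.2 Proving optimism on intervals

Let $N=S^2\sqrt{AH^3K}$, so that $B=2H\sqrt{SLN}$. We use only two properties of the bonus:
$$b-\sqrt{2L/n}\ \ge\ 2H\sqrt{SL/n}\qquad(1\le n\le N),\tag{8}$$
$$b-\sqrt{2L/n}\ \ge\ \sqrt{2L/n}\,\sigma_p(V)+\sqrt{HL/n}\qquad(n\ge1).\tag{9}$$
Property (8) holds because $u\ge B/n$. For (9), the triangle inequality for $\sigma_p$ gives
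$$\sigma_p(V)\le\sigma_p(U)+\sum_y\sqrt{p(y)(1-p(y))}\,|V(y)-U(y)| .$$
So $u$ is at least the right side of (9). The other entry of the minimum in (1) is as well, since $\sigma_p(V)\le H/2$.

**Lemma 5.3 (Slowly varying optimistic model).** *For each $(h,s,a)$ there are distributions $q^1,\dots,q^K$ on states such that*
$$(Q_h^k-Q_h^*)(s,a)\le q^kD_{h+1}^k+\frac{5HL}N\quad\text{for all }k,\qquad\frac12\sum_{k=2}^K\|q^k-q^{k-1}\|_1\le\frac1H.$$

*Proof.* **Construction.** Let $\gamma=1/(9SH)$. For $j\ge0$, put $m=\lceil(1+\gamma)^jN\rceil$. If $m\le K$, put $\lambda=\sqrt{2L/m}$ and $\sigma=\sigma_{p_m}(v)$, and define
$$q_j(y)=p_m(y)\left(1-\lambda\,\frac{v(y)-p_mv}{\sigma+\lambda H}\right).$$
This is a distribution, and for every $f$,
$$(p_m-q_j)f=\frac{\lambda\operatorname{Cov}_{p_m}(f,v)}{\sigma+\lambda H}\le\lambda\,\sigma_{p_m}(f).\tag{10}$$
For $f=v$, the middle expression is at least $\lambda\sigma-\lambda^2H$. For $f=\operatorname{sign}(p_m-q_j)$, we get $\|p_m-q_j\|_1\le\lambda$. With (E2) and (E3), these two facts give
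$$q_jv\le Pv+5HL/N,\qquad\|q_j-P\|_1\le4\sqrt{SL/N}\,(1+\gamma)^{-j/2}.\tag{11}$$
With $n=n_h^k(s,a)$, set $q^k=P$ if $n<N$, and set $q^k=q_j$ if $(1+\gamma)^jN\le n<(1+\gamma)^{j+1}N$.

**Optimism.** We claim that, for $n\ge1$,
$$(p_n-q^k)V\le b-\sqrt{2L/n}.\tag{12}$$
If $n<N$, this follows from (E3) and (8). Otherwise $w=n-m$ satisfies $0\le w\le\gamma m$. If $w>0$, let $p'$ be the empirical law of outcomes $m+1,\dots,n$. Applying (E3) to both $p'$ and $p_m$ gives
$$(p_n-p_m)V=\frac wn(p'-p_m)V\le\frac wn\cdot2H\sqrt{\frac{SL}w}\le2H\sqrt{\frac{\gamma SL}n}=\frac23\sqrt{\frac{HL}n}.$$
The final bound is trivial if $w=0$. Next, $mp_m\le np_n$ coordinatewise, so $m\,\sigma_{p_m}(V)^2\le n\,\sigma_{p_n}(V)^2$. By (10), and since $n/m\le1+\gamma$ and $\sigma_{p_n}(V)\le H/2$,
$$(p_m-q_j)V\le\frac nm\sqrt{\frac{2L}n}\,\sigma_{p_n}(V)\le\sqrt{\frac{2L}n}\,\sigma_{p_n}(V)+\frac19\sqrt{\frac Ln}.$$
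Adding the two bounds and using (9) proves (12).

By (12) and (E1), $\bar c_n+p_nV-b\le c+q^kV$. The right side is nonnegative, so $Q_h^k(s,a)\le c+q^kV$, and this also holds when $n=0$. Subtracting $Q_h^*(s,a)=c+Pv$ and using (11) proves the first assertion.

**Variation.** Counts never decrease, so $q^k$ moves through $P,q_0,q_1,\dots$ in this order. By the triangle inequality, (11) and $(1+\gamma)^{-1/2}\le1-\gamma/3$,
$$\frac12\sum_k\|q^k-q^{k-1}\|_1\le\sum_j\|q_j-P\|_1\le\frac{12}\gamma\sqrt{\frac{SL}N}=108\,SH\sqrt{\frac{SL}N}.$$
This is at most $1/H$ exactly when $K\ge108^4S^2H^5L^2/A$. ∎

**Lemma 5.4 (Optimism on intervals).** *Let $R=(2/\kappa+\kappa/2)\sqrt{AH^2K}$. For every $h\le H$,*
$$M_h\le R+5HLK/N+(1+1/H)M_{h+1}.$$
*Consequently (4) holds.*

*Proof.* Fix a state $s$, an interval $I=\{k_1,\dots,k_2\}$, and an optimal action $a$ at $(h,s)$. Then
$$D_h^k(s)=\big(V_h^k(s)-Q_h^k(s,a)\big)+(Q_h^k-Q_h^*)(s,a).$$
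The sum of the first term over $I$ is the regret of gradient descent against $a$, which is at most $R$ by Lemma B.1. By Lemma 5.3, it remains to show that $\sum_{k\in I}q^kD_{h+1}^k\le(1+1/H)M_{h+1}$.

For a state $y$ and $x\in[0,1]$, split the set $\{k\in I:q^k(y)>x\}$ into maximal intervals. On each of them, $D_{h+1}^k(y)$ sums to at most $M_{h+1}$. One starts at $k_1$ if $x<q^{k_1}(y)$, and one starts at $k>k_1$ if $q^{k-1}(y)\le x<q^k(y)$. Integrating over $x$ gives
$$\sum_{k\in I}q^k(y)D_{h+1}^k(y)\le M_{h+1}\Big(q^{k_1}(y)+\sum_{k_1<k\le k_2}\big(q^k(y)-q^{k-1}(y)\big)_+\Big).$$
Summed over $y$, the factor in parentheses is at most $1+\frac12\sum_k\|q^k-q^{k-1}\|_1\le1+1/H$. As $M_{h+1}\ge0$, the recursion follows.

Finally, $M_{H+1}=0$ and $(1+1/H)^H\le3$. Hence
$$M_1\le3H(R+5HLK/N)\lesssim\sqrt{AH^4K}+L\sqrt{HK}.\qquad∎$$

This completes the proof of Theorem 3.1.

**Remark 5.5 (Deleting the reference).** Remove Step 4 and put $U=V$ in (1). The quantity $u$ becomes an empirical Bernstein term plus a function of the count. Properties (8) and (9) still hold, and now $Z=2|D|$. So Theorem 3.1 holds for this algorithm too, and the second paragraph of the proof of Lemma 5.2 and the third function in (E4) are not needed. The step sizes enter only through Lemma B.1, whose proof also covers the constant step size $\kappa/\sqrt{AH^2K}$.

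## 6 Conclusion and Future Work

We proved the regret bound of RPO-SAT by establishing optimism on intervals first, independently of the regret and of the reference function. The only property of the policy update that the proof uses is small regret on every interval at every state.

We have not optimized the thresholds on $K$. How far can they be lowered by shrinking the term $B/n$ in the bonus? And does a version of the argument apply to exponential weights, which lacks such an interval regret bound?

## A Failure Events

**Lemma A.1.** *For $K\ge2$, the statements (E1)–(E4) hold together with probability at least $1-\delta$.*

*Proof.* We use $SAHKe^{-L}=\delta/10$ in each union bound.

(E1). By Hoeffding's inequality, each instance fails with probability at most $2e^{-4L}\le e^{-L}$. The total is at most $\delta/10$.

(E2). Theorem 1 of Audibert et al. (2009) concerns $n$ i.i.d. variables in $[0,H]$ with empirical variance $\hat\sigma^2$, normalized by $n$. It states that, with probability at least $1-3e^{-L}$, their mean is within $\hat\sigma\sqrt{2L/n}+3HL/n$ of its expectation. The total is at most $3\delta/10$.

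(E3). A sample of size $w$ has at most $(w+1)^{S-1}\le e^{(S-1)L}$ possible empirical laws. Each law $p'$ occurs with probability at most $e^{-w\,\mathrm{KL}(p'\|P)}$ (Cover and Thomas, 2006, Section 11.1). Thus $\mathrm{KL}(p'\|P)>2SL/w$ has probability at most $e^{-2L}$. There are at most $SAHK^2$ runs of consecutive outcomes, so the total is at most $\delta/10$. Now (E3) follows from the standard inequalities $\|\sqrt{p'}-\sqrt P\|_2^2\le\mathrm{KL}(p'\|P)$ and $\|p'-P\|_1^2\le2\,\mathrm{KL}(p'\|P)$.

(E4). Let $X_k=f^k(s_h^k,a_h^k)/H\in[0,1]$. Since $f^k$ is predictable, the mean of $X_k$ given the earlier episodes is $\mu_k=\mathbb E_kf^k(s_h,a_h)/H$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence both $\exp\sum_k(X_k-2\mu_k)$ and $\exp\sum_k(\mu_k/2-X_k)$ have expectation at most one. By Markov's inequality, each exponent exceeds $L$ with probability at most $e^{-L}$. The total is at most $6He^{-L}\le3\delta/10$.

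The four totals sum to less than $\delta$. ∎

## B Gradient Descent on Intervals

**Lemma B.1.** *For every $(h,s,a)$ and every interval $I\subseteq\{1,\dots,K\}$,*
$$\sum_{k\in I}\big(V_h^k(s)-Q_h^k(s,a)\big)\le\frac2{\eta_K}+\frac{AH^2}4\sum_{k=1}^K\eta_k\le\Big(\frac2\kappa+\frac\kappa2\Big)\sqrt{AH^2K}.$$

*Proof.* Let $x_k=\pi_h^k(\cdot\mid s)$, $\ell_k=Q_h^k(s,\cdot)$ and $\phi_k=\|x_k-\mathbf 1_a\|_2^2\in[0,2]$. Step 3 makes $x_{k+1}$ the Euclidean projection of $x_k-\eta_k\ell_k/2$ onto the simplex. Projection does not increase the distance to $\mathbf 1_a$, so
$$V_h^k(s)-Q_h^k(s,a)=\langle\ell_k,x_k-\mathbf 1_a\rangle\le\frac{\phi_k-\phi_{k+1}}{\eta_k}+\frac{\eta_k}4\|\ell_k\|_2^2.$$
Since $1/\eta_k$ is nondecreasing, summation by parts bounds the sum of the first terms over $I$ by $2/\eta_K$. To finish, use $\|\ell_k\|_2^2\le AH^2$ and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. ∎
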